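\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal X}
\newcommand{\mH}{\mathcal H}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mS}{\mathcal S}
\newcommand{\mR}{\mathcal R}
\newcommand{\mM}{\mathcal M}
\newcommand{\mE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\diag}{diag}

\title{Modes of Gaussian Measures Conditioned on Nonlinear PDEs:\\ When the Jacobian Disappears}
\author{Claude}
\date{Autonomous unpublished manuscript}

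\begin{document}
\maketitle

\begin{abstract}
Gaussian process solvers for nonlinear PDEs return a function of least Cameron--Martin norm among those that satisfy the equation at finitely many points. Such a function is called a conditional mode. In finite dimensions it is generally not a mode of the conditional measure, because a Jacobian term is missing. We show that in function space this term can disappear. Consider a semilinear equation of order $m$ in $d$ dimensions, a prior of Sobolev type, and balls in any $L^p$ norm with $1\le p\le\infty$. Then the conditional measure has strong modes, they are exactly the conditional modes, and the ball radius and the noise level may be sent to zero at any relative speed. For balls in $H^t$ the same holds for all semilinear equations if and only if $t\le m+d/2$. For quasilinear equations, and for fully nonlinear equations with $L^2$ balls and Mat\'ern priors, we compute the correction that remains. It depends only on the principal symbol.
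\end{abstract}

\section{Introduction}\label{sec:intro}

This article concerns the most likely points of a Gaussian measure that has been conditioned, without noise, on finitely many nonlinear constraints. Let $\mX$ be a separable Banach space and let $\mu$ be a centered Gaussian measure on $\mX$ with full support and infinite-dimensional Cameron--Martin space $\mH$. Let $\phi=(\phi_1,\dots,\phi_N)$ be linearly independent elements of $\mH^*$. They extend to $\mu$-measurable linear functionals, which need not be continuous on $\mX$. For $F:\R^N\to\R^M$ and $\xi\sim\mu$, define the posteriors and the conditional by
\begin{equation}\label{eq:measures}
\mu^y_\beta:=\Law\{\xi\mid F(\phi(\xi))+\beta e=y\},\qquad
\mu^y_0:=\Law\{\xi\mid F(\phi(\xi))=y\},
\end{equation}
where $e$ is an independent standard Gaussian vector. As in \cite{DLSV}, a \emph{(strong) mode} of a probability measure $\mathsf P$ on $\mX$ is a point $u$ such that
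\[
\lim_{r\to0}\frac{\mathsf P(B_r(u))}{\sup_{v\in\mX}\mathsf P(B_r(v))}=1 .
\]

Chen, Hosseini, Owhadi and Stuart \cite{CHOS} studied \eqref{eq:measures} for Hilbert $\mX$ and continuous $\phi$. They defined \emph{conditional modes} by maximizing the prior mass of small balls centered on the constraint set, and characterized them as the minimizers of
\begin{equation}\label{eq:J0}
\mJ_0(u):=\tfrac12\|u\|_\mH^2\qquad\text{over}\qquad \mS:=\{u\in\mH:F(\phi(u))=y\}.
\end{equation}
We use their term for the minimizers of \eqref{eq:J0} throughout. They also showed that the modes of $\mu^y_\beta$, the maximum a posteriori (MAP) estimators, accumulate at conditional modes as $\beta\to0$. So \eqref{eq:J0} results from letting $r\to0$ first and $\beta\to0$ second. The modes of $\mu^y_0$ result from the opposite order. Da Costa, Pf\"ortner and Cockayne \cite{DPC} observed that the two orders disagree in finite dimensions, where the weak modes of $\mu_0^y$ minimize
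\begin{equation}\label{eq:jacobian}
\mJ_0(u)+\tfrac12\log\det\big(DG(u)DG(u)^*\big),\qquad G:=F\circ\phi .
\end{equation}
On this basis they questioned the MAP interpretation of the PDE and ODE solvers in \cite{CHOS,CHOS21,TSH}.

The adjoint in \eqref{eq:jacobian} refers to the norm that defines the balls. In those solvers $\phi$ consists of point values of derivatives, while errors are measured in $L^2$ or $L^\infty$. For these norms $DG$ is unbounded and \eqref{eq:jacobian} has no meaning. We therefore ask: \emph{which functions are most likely under $\mu^y_0$ when closeness is measured in $L^p$?} Our contributions are the following.

\begin{enumerate}
\item For semilinear equations the answer is \eqref{eq:J0}, with no correction (Theorem~\ref{thm:Lp}). This holds for every $L^p$ norm, and indeed every rearrangement-invariant norm. It holds for every fixed set of collocation points and every $C^1$ nonlinearity, and along every path $(r,\beta)\to(0,0)$. Thus the diagram in Figure~\ref{fig:diagram} commutes.

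\item For balls in $H^t$ the same conclusion holds exactly when $t\le m+d/2$, where $m$ is the order of the equation (Theorem~\ref{thm:Ht}). Above this threshold it fails for a cubic nonlinearity, whatever the prior and the points. For Hilbert norms we also give a criterion that covers arbitrary kernels (Theorem~\ref{thm:anyprior}).

\item Beyond semilinear equations a correction remains, and it involves only the principal symbol (Theorems~\ref{thm:quasi} and~\ref{thm:symbol}). For general discontinuous observations the conditional may have no mode at all (Proposition~\ref{prop:nomode}).
\end{enumerate}

The reason for the first result is a separation of scales. A prior sample that is conditioned to lie in a small $L^p$ ball varies on a short length $\ell$. Its derivatives of order $m$ therefore exceed those of order $m-1$ by a factor $1/\ell$. In units adapted to these fluctuations the lower-order terms of the equation vanish, and the constraint set looks the same at each of its points.

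\begin{figure}[htp]
\[
\begin{array}{ccc}
\mu^y_\beta & \xrightarrow[\text{Remark~\ref{rem:fixedbeta}}]{\quad\text{modes}\quad} & \text{MAP estimators}\\[2ex]
{\scriptstyle\beta\to0}\Big\downarrow & & \Big\downarrow{\scriptstyle\beta\to0}\\[2ex]
\mu^y_0 & \xrightarrow[\text{Theorem~\ref{thm:Lp}}]{\quad\text{modes}\quad} & \text{minimizers of \eqref{eq:J0}}
\end{array}
\]
\caption{Small-noise limits for semilinear equations and $L^p$ balls. In contrast with \cite[Fig.~1]{CHOS}, both rows use the same notion of mode.}
\label{fig:diagram}
\end{figure}

\subsection{Motivating Examples}\label{sec:examples}

\subsubsection{Collocation for Nonlinear PDEs}\label{sec:collocation}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $x_1,\dots,x_J\in\Omega$ be distinct. Consider the equation
\begin{equation}\label{eq:PDE}
L_0u-\tau(x,L_1u,\dots,L_Iu)=f .
\end{equation}
Each $L_i=L_i(x,D)$ is a linear differential operator, homogeneous of order $k_i$, with $k_0=m\ge1$ and $k_i\le m$. We assume that $L_0,\dots,L_I$ are linearly independent at each $x_j$ and that $\tau(x_j,\cdot)$ is $C^1$. The equation is \emph{semilinear} if $k_i<m$ for all $i\ge1$. Boundary conditions are imposed through finitely many linearly independent functionals $\phi_\partial$. Each of them is a linear combination of derivatives of order at most $m$ at points of $\partial\Omega$.

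The solver of \cite{CHOS21} takes $\phi$ to consist of $\phi_{ji}(u):=L_iu(x_j)$ together with $\phi_\partial$. The constraint $F(\phi(u))=y$ states that \eqref{eq:PDE} holds at every $x_j$ and that $\phi_\partial(u)$ has a prescribed value. The output is a minimizer of \eqref{eq:J0}. Both test problems of \cite{CHOS}, the equation $-\Delta u+\alpha u^3=f$ and the viscous Burgers equation in space-time, are semilinear.

\subsubsection{Initial Value Problems}

With $d=m=1$, $L_0=\dd/\dd x$ and $L_1=\Id$, equation \eqref{eq:PDE} is a scalar ODE, and $\phi_\partial$ encodes the initial data. Then \eqref{eq:J0} is the variational problem that Tronarp, S\"arkk\"a and Hennig \cite{TSH} use to define the MAP estimate of a Bayesian ODE solver. For interior grid points, Theorem~\ref{thm:Lp} shows that its solutions are the centers of the most probable thin tubes under the exact conditional law.

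\subsection{Literature Review}

\subsubsection{MAP Estimators in Function Spaces}

Strong modes were introduced by Dashti, Law, Stuart and Voss \cite{DLSV}, weak modes in \cite{HB} and generalized modes in \cite{CHKP}. For Gaussian priors, the identification of strong modes with minimizers of a Tikhonov functional was developed in \cite{DLSV,Kre,KW} and completed for separable Banach spaces by Lambley \cite{Lam}. These results require a continuous density with respect to the prior, whereas $\mu_0^y$ is singular with respect to $\mu$. The dependence of small-ball ratios on the norm is a classical topic for diffusions; see for example \cite{SZ}.

\subsubsection{Modes of Conditional Measures}

The closest work is \cite{DPC}, which proves \eqref{eq:jacobian} on finite-dimensional manifolds. The same determinant is known in molecular dynamics as the Fixman potential \cite{Fix}. Lambley, Sullivan and Taylor \cite{LST} treat a different singular measure, the radial projection of a Gaussian onto the sphere of a Hilbert space. They also find behavior with no finite-dimensional counterpart. Conditioning as a foundation for numerical methods is set out in \cite{COSG}. Gaudlitz and Wang \cite{GW} prove Bernstein--von Mises theorems for noisy collocation as the number of points grows, which is a different limit from ours. We know of no earlier result on the modes of $\mu_0^y$ when the observations are discontinuous in the norm of the balls.

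\subsubsection{Tools}

We start from the convolution formula of \cite[Sec.~2.2]{CHOS}. We combine it with log-concavity \cite{Bor}, in the form of Brunn's principle that central sections of a symmetric convex body are largest. For Hilbert norms we use exponential tilting, as in the small-ball asymptotics of Sytaya \cite{Syt} and Lifshits \cite{Lif}. The main new estimate is Proposition~\ref{prop:local}. It determines the relative sizes of the derivatives of a Gaussian field inside a small ball without using the probability of that ball.

\subsection{Notation and Preliminaries}\label{sec:notation}

Balls are open, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line but do not depend on $r$ or on the index of a sequence. We write $\asymp$ for two-sided bounds with such constants. Standard facts on Gaussian measures, including Anderson's inequality and the Cameron--Martin formula, can be found in \cite{Bog}.

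Let $\Theta$ be the Gram matrix of $\phi$ in $\mH^*$. For $z\in\R^N$ let $\mR z$ be the element of least norm in $\mH$ with $\phi(\mR z)=z$. Then
\begin{equation}\label{eq:pythagoras}
\|u\|_\mH^2=\|u-\mR\phi(u)\|_\mH^2+\phi(u)^T\Theta^{-1}\phi(u),\qquad u\in\mH .
\end{equation}
The variable $\xi-\mR\phi(\xi)$ is independent of $\phi(\xi)\sim N(0,\Theta)$. Its law $\mu^\phi$ is a centered Gaussian measure with Cameron--Martin space $\mH\cap\ker\phi$.

As in \cite[Sec.~4.2]{CHOS} we take constraints in graph form. Write $z=(z',z'')\in\R^{N-M}\times\R^M$ and $\phi=(\phi',\phi'')$, and let
\[
F(z)=z''-g(z'),\qquad g\in C^1(\R^{N-M};\R^M).
\]
In Section~\ref{sec:collocation}, $\phi''$ consists of the $\phi_{j0}$ and $\phi_\partial$. For $\beta\ge0$ we have $\mu^y_\beta=\mu^\phi*\mR_\sharp\eta^y_\beta$, where the probability measure $\eta^y_\beta$ on $\R^N$ is given by
\begin{equation}\label{eq:eta}
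\int\Psi\,\dd\eta^y_\beta\ \propto\ \EE\int(\Psi\rho)\big(z',g(z')+y+\beta e\big)\,\dd z',
\qquad \rho(z):=\exp\big(-\tfrac12z^T\Theta^{-1}z-V(z')\big),
\end{equation}
with $V=0$. By dominated convergence $\mu^y_\beta$ is weakly continuous in $(y,\beta)$. So \eqref{eq:eta} selects the unique weakly continuous version of $\mu_0^y$, and this version is the small-noise limit for every $y$. In Theorem~\ref{thm:reduction} we allow any continuous $V$ that is bounded below, and define $\mu^y_\beta$ by the same formulas. Elsewhere $V=0$ unless we say otherwise.

\begin{definition}\label{def:govern}
A \emph{schedule} is a sequence $(r_n,\beta_n)\to(0,0)$ with $r_n>0$ and $\beta_n\ge0$. A sequence $(u_n)$ in $\mX$ is \emph{maximizing} for the schedule if
\[
\mu^y_{\beta_n}(B_{r_n}(u_n))\Big/\sup_{v\in\mX}\mu^y_{\beta_n}(B_{r_n}(v))\longrightarrow1 .
\]
A functional $\mJ:\mS\to\R$ \emph{governs} the schedule if
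\begin{enumerate}[label=(\alph*)]
\item $\mJ$ has minimizers, and each of them is maximizing as a constant sequence;
\item every maximizing sequence is relatively compact in $\mX$, and its limit points minimize $\mJ$.
\end{enumerate}
We say that $\mJ$ \emph{governs $\mu_0^y$} if it governs every schedule with $\beta_n\equiv0$.
\end{definition}

If $\mJ$ governs $\mu_0^y$, then the strong modes of $\mu_0^y$ exist and are exactly the minimizers of $\mJ$. The same is true of its generalized modes, by (b), and of its weak modes, by \cite[Lem.~2.2]{Lam}.

\subsection{Outline}

Section~\ref{sec:smallballs} reduces the problem to finite dimensions for an arbitrary norm. Section~\ref{sec:semilinear} treats semilinear equations, and Section~\ref{sec:beyond} treats more general constraints. Section~\ref{sec:conclusions} concludes. Two longer proofs are given in the appendices.

\section{Finite-Dimensional Analysis of Small Balls}\label{sec:smallballs}

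In this section we describe how a small ball of $\mX$ appears in the coordinates $\phi$. We then show that this description determines the modes.

\subsection{Windows and Scales}

Define the \emph{window} $W_r(v):=\mu^\phi(B_r(v))/\mu^\phi(B_r(0))$. The convolution formula gives
\begin{equation}\label{eq:window}
\mu^y_\beta(B_r(u))=\mu^\phi(B_r(0))\int W_r(u-\mR z)\,\eta^y_\beta(\dd z).
\end{equation}

\begin{lemma}\label{lem:window}
The function $W_r:\mX\to[0,1]$ is even, lower semicontinuous and log-concave. In particular
\begin{equation}\label{eq:difference}
W_r(v)W_r(\tilde v)\le W_r\big(\tfrac12(v-\tilde v)\big)^2 .
\end{equation}
If $r_n\to0$ and $W_{r_n}(v_n)\to1$, then $v_n\to0$ in $\mX$.
\end{lemma}

\begin{proof}
The first claims follow from Fatou's lemma and the symmetry and log-concavity of $\mu^\phi$. The last rests on a bound of the type in \cite[Lem.~3.6]{DLSV}. Choose $c>0$ so that $e^{c\psi^2}\mu^\phi$ is a multiple of a centered Gaussian measure for every $\psi$ in the unit ball of $\mX^*$. If $\|v\|_\mX\ge r$, take such a $\psi$ with $\psi(v)=\|v\|_\mX$. Anderson's inequality for $e^{c\psi^2}\mu^\phi$ gives $W_r(v)\le\exp(cr^2-c(\|v\|_\mX-r)^2)$.
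\end{proof}

\begin{definition}
A family of symmetric positive definite matrices $D_r$ is a \emph{scale} if $D_r\to0$ as $r\to0$ and there is $c_0\in(0,1)$ such that, for all small $r$,
\begin{equation}\label{eq:scale}
c_0\mathbf 1_{\{|\zeta|\le c_0\}}\le W_r(\mR D_r\zeta)\le c_0^{-1}e^{-c_0|\zeta|},\qquad\zeta\in\R^N .
\end{equation}
\end{definition}

If $D_r$ is a scale and $|\tilde D_ra|\asymp|D_ra|$ for $a\in\R^N$, then $D_r^{-1}\tilde D_r$ and its inverse are bounded, so $\tilde D_r$ is also a scale. Scales can be read off from second moments. Let $\mu_r:=\mu(\,\cdot\mid B_r(0))$, let $\EE_r$ be the corresponding expectation, and set
\[
|\psi|_r:=\big(\EE_r\psi(\xi)^2\big)^{1/2},\qquad\psi\in\mH^* .
\]

\begin{lemma}\label{lem:covariance}
\begin{enumerate}[label=(\alph*)]
\item For $\psi\ne0$ we have $0<|\psi|_r\le\|\psi\|_{\mH^*}$, and $|\psi|_r\to0$ as $r\to0$. Moreover $\EE_r|\psi(\xi)|^k\le C_k|\psi|_r^k$ for every $k\ge1$.
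\item If $D_r$ is symmetric positive definite and $|D_ra|\asymp|a\cdot\phi|_r$ for $a\in\R^N$, then $D_r$ is a scale.
\end{enumerate}
\end{lemma}

\begin{proof}
An even log-concave probability density on $\R^N$ with identity covariance is at most $C_N$ everywhere and at least $c_N>0$ on the ball of radius $1/9$ \cite[Thm.~5.14]{LV}. The convex set where it exceeds $c_N/2$ contains that ball and has volume at most $2/c_N$. So this set has bounded diameter, and log-concavity bounds the density by $Ce^{-c|\zeta|}$ with constants depending only on $N$.

Under $\mu_r$, the vector $\phi(\xi)$ has an even log-concave density proportional to $e^{-z^T\Theta^{-1}z/2}W_r(\mR z)$. Apply this with $\psi$ in place of $\phi$. Positivity and the moment bound follow. The law of $\psi(\xi)$ is a Gaussian reweighted by a nonincreasing function of $|z|$, so $|\psi|_r\le\|\psi\|_{\mH^*}$. For $\psi\in\mX^*$ we have $|\psi|_r\le r\|\psi\|_{\mX^*}$. Since $\mX^*$ is dense in $\mH^*$, this proves (a).

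For (b) we may take $D_r$ to be the square root of the covariance of $\phi(\xi)$ under $\mu_r$. It tends to zero by (a). Hence, with $z=D_r\zeta$, the factor $e^{-z^T\Theta^{-1}z/2}$ tends to one locally uniformly in $\zeta$. The density bounds then give the lower bound in \eqref{eq:scale}. They also show that $W_r(\mR D_r\zeta)\le1/2$ on a sphere of fixed radius, and log-concavity gives the upper bound.
\end{proof}

\subsection{A Reduction Theorem}

Fix a schedule and a scale whose values $D_n:=D_{r_n}=\diag(A_n,E_n)$ are block diagonal with respect to $z=(z',z'')$. Put $w_n(\zeta):=W_{r_n}(\mR D_n\zeta)$. For an $M\times(N-M)$ matrix $Q$ define
\[
p_n(Q):=\EE\int w_n\big(\zeta',Q\zeta'+\beta_nE_n^{-1}e\big)\,\dd\zeta' .
\]
When $\beta_n=0$ this is the integral of the window over the subspace of slope $Q$.

\begin{theorem}\label{thm:reduction}
Suppose that
\begin{equation}\label{eq:slope}
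E_n^{-1}Dg(z')A_n\longrightarrow Q(z')\quad\text{locally uniformly in }z',
\end{equation}
and that $p_n(Q(z'))/p_n(Q(0))\to q(z')$ for every $z'$. Then $q>0$ and the schedule is governed by
\[
\mJ(u)=\tfrac12\|u\|_\mH^2+V(\phi'(u))-\log q(\phi'(u)).
\]
In particular, if $V=0$ and \eqref{eq:slope} holds with $Q\equiv0$, then the schedule is governed by $\mJ_0$.
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. It needs no growth condition on $g$, and the windows $w_n$ need not converge.

\begin{remark}\label{rem:fixedbeta}
The theorem includes the case $M=0$ of no constraint, in which Lemma~\ref{lem:covariance} always supplies a scale. Take $V=|F-y|^2/(2\beta^2)$ with $\beta>0$ fixed. It follows that the modes of $\mu^y_\beta$ are the minimizers of $\frac12\|u\|^2_\mH+|F(\phi(u))-y|^2/(2\beta^2)$, even when $\phi$ is discontinuous on $\mX$.
\end{remark}

\subsection{Hilbert Norms}

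Suppose that $\mX$ is a Hilbert space. For $\lambda>0$ put $\|h\|_\lambda^2:=\|h\|_\mH^2+\lambda\|h\|_\mX^2$. Let $\|\cdot\|_{\lambda,*}$ be the dual norm and let $\Sigma_\lambda$ be the Gram matrix of $\phi$ for it. As $\lambda\uparrow\infty$,
\begin{equation}\label{eq:monotone}
\lambda\|\psi\|_{\lambda,*}^2=\sup_{0\ne h\in\mH}\frac{\psi(h)^2}{\|h\|_\mX^2+\lambda^{-1}\|h\|_\mH^2}\ \uparrow\ \|\psi\|_{\mX^*}^2 ,
\end{equation}
where the limit is infinite if $\psi$ is discontinuous. Also $\Sigma_\lambda\to0$, by density of $\mX^*$ in $\mH^*$.

\begin{proposition}\label{prop:hilbert}
There is a continuous decreasing function $\lambda(r)$, defined for small $r$ and with $r^2\lambda(r)\to\infty$, such that
\[
W_r\big(\mR\Sigma_{\lambda(r)}^{1/2}\zeta\big)\longrightarrow e^{-|\zeta|^2/2}\quad\text{locally uniformly as }r\to0 .
\]
Every symmetric positive definite $D_r$ with $|D_ra|\asymp\|a\cdot\phi\|_{\lambda(r),*}$ is a scale. If it is block diagonal, then with $\tilde\Sigma_n:=D_n^{-1}\Sigma_{\lambda(r_n)}D_n^{-1}$ and $T_Q:=(-Q,\Id)$,
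\begin{equation}\label{eq:gaussp}
p_n(Q)^2=(1+o(1))\,\frac{(2\pi)^{N-M}\det\tilde\Sigma_n}{\det\big(T_Q\tilde\Sigma_nT_Q^T+\beta_n^2E_n^{-2}\big)} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:hilbert}.

\section{Modes of Conditionals for Semilinear Equations}\label{sec:semilinear}

We now compute scales for the collocation problem. Section~\ref{sec:Lp} treats $L^p$ norms, Section~\ref{sec:Ht} treats Sobolev norms, and Section~\ref{sec:anyprior} treats general priors.

\begin{assumption}\label{ass:prior}
The maps $\phi$ and $F$ are those of Section~\ref{sec:collocation}. The prior is a centered Gaussian measure on $C^m(\overline\Omega)$ whose Cameron--Martin space is $H^s(\Omega)$, up to equivalence of norms, where $\nu:=s-d/2>m$.
\end{assumption}

The Mat\'ern prior of smoothness $\nu$ is an example. No stationarity is assumed. By linear independence, for each pair $(j,i)$ there is a homogeneous polynomial $P_{ji}$ of degree $k_i$ such that
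\begin{equation}\label{eq:dual}
\big(L_{i'}(x_j,D)P_{ji}\big)(0)=\delta_{ii'},\qquad 0\le i'\le I .
\end{equation}
Let $U$ be the unit ball of $\R^d$. Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Fix $\ell_0\le1$ so that the balls $x_j+\ell_0\overline U$ are disjoint and contained in $\Omega$.

The following lemma lets us avoid all estimates at the boundary.

\begin{lemma}\label{lem:diagonal}
Let $[\,\cdot\,]_r$ denote either $|\cdot|_r$ or, for Hilbert $\mX$, the norm $\|\cdot\|_{\lambda(r),*}$. Suppose that there are numbers $\sigma_{ji}=\sigma_{ji}(r)>0$ such that
\begin{equation}\label{eq:twosided}
[\phi_{ji}]_r\le C\sigma_{ji},\qquad[a\cdot\phi]_r\ge c\,|a_{ji}|\,\sigma_{ji}\qquad\text{for all }a\in\R^N\text{ and all }j,i .
\end{equation}
Let $\Sigma_\partial$ be the Gram matrix of $\phi_\partial$ for $[\,\cdot\,]_r$. Then $D_r:=\diag((\sigma_{ji}),\Sigma_\partial^{1/2})$ satisfies $|D_ra|\asymp[a\cdot\phi]_r$ and is a scale. The only nonzero entries of the matrix on the left of \eqref{eq:slope} are
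\begin{equation}\label{eq:entries}
(\sigma_{ji}/\sigma_{j0})\,\partial_i\tau(x_j,\cdot),\qquad 1\le j\le J,\quad1\le i\le I .
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality gives $[a\cdot\phi]_r\le C|D_ra|$. Conversely, $\sum|a_{ji}|\sigma_{ji}\le C[a\cdot\phi]_r$, and hence
$[a_\partial\cdot\phi_\partial]_r\le[a\cdot\phi]_r+C\sum|a_{ji}|\sigma_{ji}\le C[a\cdot\phi]_r$.
So $D_r$ is a scale by Lemma~\ref{lem:covariance} or Proposition~\ref{prop:hilbert}. Formula \eqref{eq:entries} holds because the boundary components of $g$ are constant.
\end{proof}

\subsection{Lebesgue and Uniform Norms}\label{sec:Lp}

Let $\mX$ be the closure of $C(\overline\Omega)$ in a rearrangement-invariant Banach function space on $\Omega$. Examples are $L^p(\Omega)$ for $1\le p<\infty$ and $C(\overline\Omega)$ with the supremum norm. We use only the following property of the norm:
\begin{equation}\label{eq:HLP}
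\int_\Omega\Psi(|v|)\le\int_\Omega\Psi(|u|)\ \text{ for all convex nondecreasing }\Psi
\quad\Longrightarrow\quad\|v\|_\mX\le\|u\|_\mX .
\end{equation}
This is immediate for $L^p$ with $1\le p\le\infty$. In general it is the monotonicity of the norm under the Hardy--Littlewood--P\'olya relation \cite[Ch.~2, Thm.~4.6]{BS}. The next theorem is our main result.

\begin{theorem}\label{thm:Lp}
Let Assumption~\ref{ass:prior} hold, let $\mX$ be as above, and let \eqref{eq:PDE} be semilinear. Then, for every $y$, the functional $\mJ_0$ governs every schedule. In particular $\mu_0^y$ has strong modes, and they are exactly the conditional modes.
\end{theorem}

It follows from the next estimate, which does not require semilinearity.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass:prior} hold and let $\mX$ be as above. There are lengths $\ell_j(r)\to0$ such that \eqref{eq:twosided} holds for $|\cdot|_r$ and small $r$, with $\sigma_{ji}=\ell_j(r)^{\nu-k_i}$.
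\end{proposition}

\begin{proof}
Fix $j$. For $\ell\le\ell_0$ and $x\in U$ write $u_\ell(x):=\ell^{-\nu}u(x_j+\ell x)$. Let $\langle v\rangle:=\int\chi v\big/\int\chi$.

\emph{Step 1: choice of the length.} Consider
\[
\EE_r\langle\xi_\ell^2\rangle=\ell^{-2\nu}\big\langle|\delta_{x_j+\ell\,\cdot}|_r^2\big\rangle .
\]
The map $x\mapsto\delta_x$ is continuous into $\mH^*$. By Lemma~\ref{lem:covariance}(a), the displayed quantity is therefore continuous in $\ell$ and tends to infinity as $\ell\to0$. For fixed $\ell$ it tends to zero as $r\to0$, by dominated convergence. So for small $r$ there is a smallest $\ell=\ell_j(r)$ with
\begin{equation}\label{eq:length}
\EE_r\langle\xi_\ell^2\rangle=1,
\end{equation}
and $\ell_j(r)\to0$. We use this $\ell$ from now on.

\emph{Step 2: the upper bound.} Let $\Pi$ be the orthogonal projection in $L^2(\chi\,\dd x)$ onto polynomials of degree less than $s$. Let $|\cdot|_{H^s}$ be the top-order Sobolev--Slobodeckij seminorm. Sobolev embedding, the Bramble--Hilbert lemma (see \cite{DS} for noninteger $s$) and scaling give
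\[
\|h_\ell-\Pi h_\ell\|_{C^m(\overline U)}\le C|h_\ell|_{H^s(U)}=C|h|_{H^s(x_j+\ell U)}\le C\|h\|_\mH,\qquad h\in\mH .
\]
Thus, for $x\in U$ and $|\alpha|\le m$, the functional $h\mapsto D^\alpha(h_\ell-\Pi h_\ell)(x)$ has norm at most $C$ in $\mH^*$. By Lemma~\ref{lem:covariance}(a) its second moment under $\mu_r$ is bounded. Since $\Pi$ has finite rank, we also have $|D^\alpha\Pi\xi_\ell(x)|^2\le C\langle\xi_\ell^2\rangle$. Together with \eqref{eq:length} this yields
\begin{equation}\label{eq:upper}
\EE_r|D^\alpha\xi_\ell(x)|^2\le C,\qquad x\in U,\quad|\alpha|\le m .
\end{equation}
Taking $x=0$ gives the first bound in \eqref{eq:twosided}.

\emph{Step 3: an event of fixed probability.} By \eqref{eq:upper} and the moment bound of Lemma~\ref{lem:covariance}(a), we have $\EE_r\|\xi_\ell\|_{W^{1,4d}(U)}^{4d}\le C$. Morrey's inequality gives $\EE_r\|\xi_\ell\|^4_{C^{1/2}(\overline U)}\le C$. By \eqref{eq:length} and the inequalities of Paley--Zygmund and Markov, there is a constant $K$ such that
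\[
\mu_r\big(\langle\xi_\ell^2\rangle\ge\tfrac12,\ \|\xi_\ell\|_{C^{1/2}(\overline U)}\le K\big)\ge c .
\]
On this event $\langle|\xi_\ell|\rangle\ge2\eps$, where $\eps:=1/(4K)$. By the theorems of Arzel\`a--Ascoli and Weierstrass, the ball of radius $K$ in $C^{1/2}(\overline U)$ has a finite $\eps$-net of polynomials in the supremum norm. This net does not depend on $r$. For one of its members $P_*$, the event
\[
\mE:=\big\{\xi\in B_r(0):\ \|\xi_\ell-P_*\|_{L^\infty(U)}\le\eps,\ \langle|\xi_\ell|\rangle\ge2\eps\big\}
\]
satisfies $\mu_r(\mE)\ge c$.

\emph{Step 4: two shifts that keep $\mE$ inside the ball.} Fix $i$, and choose $\eps'>0$ with $\eps'|P_{ji}|\le\eps$ on $U$. Define $h^\pm\in C_c^\infty(x_j+\ell U)$ by
\[
h^\pm_\ell=\chi\,(-P_*\pm\eps'P_{ji}).
\]
Scaling gives $\|h^\pm\|_\mH\le C$. For $\xi\in\mE$,
\[
|(\xi+h^\pm)_\ell|=\big|(1-\chi)\xi_\ell+\chi(\xi_\ell-P_*\pm\eps'P_{ji})\big|\le(1-\chi)|\xi_\ell|+\chi\langle|\xi_\ell|\rangle .
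\]
If $\Psi$ is convex and nondecreasing, then convexity and Jensen's inequality give
\[
\int_U\Psi(|(\xi+h^\pm)_\ell|)\le\int_U(1-\chi)\Psi(|\xi_\ell|)+\Psi(\langle|\xi_\ell|\rangle)\int_U\chi\le\int_U\Psi(|\xi_\ell|).
\]
The shifts vanish outside $x_j+\ell U$. Hence \eqref{eq:HLP} shows that $\mE+h^\pm\subset B_r(0)$.

\emph{Step 5: the lower bound.} Let $\psi=a\cdot\phi$. By \eqref{eq:dual}, $\psi(h^+-h^-)=2\eps'a_{ji}\sigma_{ji}$. So for every $\xi$ at least one of the two shifts $h$ satisfies
\begin{equation}\label{eq:large}
|\psi(\xi+h)|\ge\eps'|a_{ji}|\sigma_{ji}.
\end{equation}
Choose $h\in\{h^+,h^-\}$ so that \eqref{eq:large} holds on a set $\mE'\subset\mE$ with $\mu_r(\mE')\ge\mu_r(\mE)/2$. Let $\hat h$ be the measurable extension of $\langle h,\cdot\rangle_\mH$. Then $|\hat h|_r\le\|h\|_\mH$ by Lemma~\ref{lem:covariance}(a). Both $\mE'$ and $\mE'+h$ lie in $B_r(0)$. The Cameron--Martin formula and the inequalities of Jensen and Cauchy--Schwarz therefore give
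\[
\mu_r(\mE'+h)=\int_{\mE'}e^{-\hat h-\|h\|_\mH^2/2}\,\dd\mu_r
\ge\mu_r(\mE')\exp\Big(-\frac{\|h\|_\mH}{\mu_r(\mE')^{1/2}}-\frac{\|h\|_\mH^2}{2}\Big)\ge c .
\]
With \eqref{eq:large} this gives $|\psi|_r\ge c|a_{ji}|\sigma_{ji}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
Use the scale supplied by Proposition~\ref{prop:local} and Lemma~\ref{lem:diagonal}. The factors in \eqref{eq:entries} equal $\ell_j(r_n)^{m-k_i}$, which tends to zero. So Theorem~\ref{thm:reduction} applies with $Q\equiv0$.
\end{proof}

\subsection{The Threshold for Sobolev Norms}\label{sec:Ht}

Under Assumption~\ref{ass:prior} the prior is carried by $H^t(\Omega)$ for $0\le t<\nu$. The next theorem decides which of these norms behave like $L^p$.

\begin{theorem}\label{thm:Ht}
Let Assumption~\ref{ass:prior} hold, and let $\mX=H^t(\Omega)$, $0\le t<\nu$, with any equivalent Hilbert norm.
\begin{enumerate}[label=(\alph*)]
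\item If $t\le m+d/2$ and \eqref{eq:PDE} is semilinear, then $\mJ_0$ governs every schedule, for every $y$.
\item Let $t>m+d/2$ and consider
\[
L_0u+(u+b)^3=b^3,\qquad\phi_\partial(u)=0 .
\]
The exact solution $u=0$ is the only conditional mode. The measure $\mu_0^y$ has strong modes, but for all except finitely many $b\in\R$ the function $u=0$ is not one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\lambda(r)=\lambda=\ell^{-2(s-t)}$. For $0\le k\le m$ put
\[
\sigma_k:=\begin{cases}
\lambda^{-1/2},&k+d/2<t,\\
\lambda^{-1/2}\sqrt{\log(1/\ell)},&k+d/2=t,\\
\lambda^{-1/2}\ell^{\,t-k-d/2}=\ell^{\nu-k},&k+d/2>t .
\end{cases}
\]
We verify \eqref{eq:twosided} for $\|\cdot\|_{\lambda,*}$ with $\sigma_{ji}=\sigma_k$, where $k=k_i$. Multiplication by a fixed cutoff around $x_j$ is bounded from $H^{t'}(\Omega)$ to $H^{t'}(\R^d)$ for $t'=s,t$. Fourier inversion and the Cauchy--Schwarz inequality give
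\[
\|\phi_{ji}\|_{\lambda,*}^2\le C\int_{\R^d}\frac{(1+|\omega|)^{2k}\,\dd\omega}{(1+|\omega|)^{2s}+\lambda(1+|\omega|)^{2t}}\le C\sigma_k^2 ,
\]
where the last step follows by splitting the integral at $|\omega|=1/\ell$.

For the lower bound it suffices to find $h$ with $\|h\|_\lambda\le C/\sigma_k$ on which $\phi_{ji}$ equals one and all other components of $\phi$ vanish. For $\eps\le\ell_0$, the function $h^\eps(x):=\chi((x-x_j)/\eps)P_{ji}(x-x_j)$ has these values, and
\[
\|h^\eps\|_{H^{t'}(\R^d)}\le C_{t'}\,\eps^{k+d/2-t'},\qquad t'\ge0 .
\]
If $k+d/2<t$, take $h=h^{\ell_0}$. If $k+d/2>t$, take $h=h^\ell$. If $k+d/2=t$, let $h$ be the average of $h^\eps$ over the $K\asymp\log(1/\ell)$ dyadic numbers $\eps\in[\ell,\ell_0]$. In this case, for $\eps\le\tilde\eps$,
\[
|\langle h^\eps,h^{\tilde\eps}\rangle_{H^t(\R^d)}|\le\|h^\eps\|_{H^{t-1/2}}\|h^{\tilde\eps}\|_{H^{t+1/2}}\le C(\eps/\tilde\eps)^{1/2}.
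\]
Hence $\|h\|_\mX\le CK^{-1/2}$. The triangle inequality gives $\|h\|_\mH\le C\ell^{t-s}/K=C\lambda^{1/2}/K$. So $\|h\|_\lambda\le C/\sigma_k$ in all three cases.

Since $t\le m+d/2$, we have $\sigma_k/\sigma_m\to0$ for $k<m$. Lemma~\ref{lem:diagonal} and Theorem~\ref{thm:reduction} now apply with $Q\equiv0$.

(b) Here $\phi$ is continuous on $\mX$. By \eqref{eq:monotone}, $\lambda\Sigma_\lambda$ converges to the Gram matrix $\Gamma$ of $\phi$ in $\mX^*$, which is invertible. Thus $D_r=\lambda(r)^{-1/2}\Id$ is a scale, with $Q=Dg$ and $T_Q=DF$. By \eqref{eq:gaussp} and Theorem~\ref{thm:reduction}, $\mu_0^y$ is governed by the analog of \eqref{eq:jacobian},
\begin{equation}\label{eq:continuous}
\mJ=\mJ_0+\tfrac12\log\det\big(DF\,\Gamma\,DF^T\big)\circ\phi .
\end{equation}
Let $u^\eps\in\mS$ be the element of the range of $\mR$ that equals $\eps$ at every $x_j$. Then $u^0=0$ and $\mJ_0(u^\eps)=O(\eps^2)$. The determinant at $u^\eps$ is $\mathcal D(3(b+\eps)^2)$, where $\mathcal D(a)$ is the Gram determinant in $\mX^*$ of the functionals $\phi_{j0}+a\delta_{x_j}$ and $\phi_\partial$. By linear independence $\mathcal D$ is a positive polynomial of degree $2J$. The derivative of $\mJ(u^\eps)$ at $\eps=0$ is $3b\,\mathcal D'(3b^2)/\mathcal D(3b^2)$, which vanishes for only finitely many $b$.
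\end{proof}

\begin{remark}
The elliptic experiments of \cite{CHOS} have $d=m=2$ and $\nu=7/2$. Their conditional modes are therefore modes for $H^t$ balls with $0\le t\le3$. The Jacobian appears for $3<t<7/2$, which is exactly the range in which $\phi$ is continuous on $H^t$. Even there it is visible only at very small noise. Indeed, \eqref{eq:gaussp} gives $q\equiv1$ whenever $\beta_n^2\lambda(r_n)\to\infty$. So $\mJ_0$ still governs every schedule with $\beta_n\ge cr_n$.
\end{remark}

\subsection{General Priors}\label{sec:anyprior}

The preceding proofs use compactly supported elements of $\mH$, which analytic kernels lack. For Hilbert norms the following criterion avoids them.

\begin{theorem}\label{thm:anyprior}
In the setting of Section~\ref{sec:notation}, let $\mX$ be a Hilbert space. Let $\phi_{\rm u}$ be a subfamily of $\phi''$ that contains every component for which the corresponding component of $g$ is not constant. Suppose that no nontrivial linear combination of $\phi_{\rm u}$ is continuous in the norm of $\mX$, and that all other components of $\phi$ are continuous. Then $\mJ_0$ governs every schedule.
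\end{theorem}

\begin{proof}
A continuous component $\phi_i$ satisfies $\|\phi_i\|_{\lambda,*}\le C\lambda^{-1/2}$. Testing on the image under $\mR$ of the $i$th unit vector gives $\|a\cdot\phi\|_{\lambda,*}\ge c|a_i|\lambda^{-1/2}$. Let $\Sigma_{\rm u}$ be the block of $\Sigma_\lambda$ that belongs to $\phi_{\rm u}$. The proof of Lemma~\ref{lem:diagonal} shows that $\diag(\lambda^{-1/2}\Id,\Sigma_{\rm u}^{1/2})$ is a scale. By \eqref{eq:monotone} and Dini's theorem, the smallest eigenvalue of $\lambda\Sigma_{\rm u}$ tends to infinity. Hence \eqref{eq:slope} holds with $Q\equiv0$.
\end{proof}

For example, take $-\Delta u+\tau(u)=f$ with Dirichlet data, $d\le3$ and $\mX=H^2(\Omega)$. The theorem applies to every centered Gaussian prior with full support in $C^2(\overline\Omega)$. This includes the squared exponential kernel.

\section{Beyond Semilinear Equations}\label{sec:beyond}

When the nonlinearity reaches the highest derivatives, part of the Jacobian survives. We identify that part in two cases, and then show that some structure is needed for a mode to exist.

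\subsection{Quasilinear Equations}

Let $k_i<m$ for $i\ge1$ and replace \eqref{eq:PDE} by
\begin{equation}\label{eq:quasi}
a(x,L_1u,\dots,L_Iu)\,L_0u-\tau(x,L_1u,\dots,L_Iu)=f,
\end{equation}
where $a(x_j,\cdot)$ is $C^1$ and $|a|$ is bounded away from zero. Let $F$ consist of the left-hand sides at the $x_j$ together with the boundary values. Let $\mu_0^y$ be the weakly continuous version of the conditional.

\begin{theorem}\label{thm:quasi}
Let the prior and $\mX$ be as in Theorem~\ref{thm:Lp} or Theorem~\ref{thm:Ht}(a). For equation \eqref{eq:quasi}, the measure $\mu_0^y$ is governed by
\[
\mJ(u)=\tfrac12\|u\|_\mH^2+\sum_{j=1}^J\log\big|a\big(x_j,L_1u(x_j),\dots,L_Iu(x_j)\big)\big| .
\]
\end{theorem}

\begin{proof}
Write $a_j(z')$ and $\tau_j(z')$ for the coefficients at $x_j$. The map $z\mapsto(z',F(z))$ is a diffeomorphism with Jacobian $\prod_ja_j(z')$. After this change of variables, the conditional law of $\phi(\xi)$ is seen to be \eqref{eq:eta} with $\beta=0$ and $V=\sum_j\log|a_j|$. The graph is that of the semilinear equation $L_0u=(\tau+f)/a$. This law is weakly continuous in $y$. The proofs of Theorems~\ref{thm:Lp} and~\ref{thm:Ht}(a) give $Q\equiv0$, and Theorem~\ref{thm:reduction} applies.
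\end{proof}

\subsection{Fully Nonlinear Equations}

Return to \eqref{eq:PDE} and allow $k_i=m$. The principal symbol of the linearization at $u$ and $x_j$ is the homogeneous polynomial
\[
\mathfrak p_j(u;\omega):=L_0(x_j,\omega)-\sum_{i\ge1:\,k_i=m}\partial_i\tau\big(x_j,L_1u(x_j),\dots,L_Iu(x_j)\big)\,L_i(x_j,\omega).
\]
It is nonzero, because the $L_i$ are linearly independent.

\begin{theorem}\label{thm:symbol}
Let Assumption~\ref{ass:prior} hold with an isotropic Mat\'ern prior, and let $\mX=L^2(\Omega)$ with its usual norm. Then $\mu_0^y$ is governed by
\[
\mJ(u)=\tfrac12\|u\|_\mH^2+\sum_{j=1}^J\log\|\mathfrak p_j(u;\cdot)\|_{L^2(\mathbb S^{d-1})} .
\]
\end{theorem}

\begin{proof}
For some $\kappa>0$, the norm $\|h\|_\mH^2$ is a constant multiple of the minimum of $\int(\kappa^2+|\omega|^2)^s|\mathcal Fv|^2\dd\omega$ over extensions $v$ of $h$ to $\R^d$. Here $\mathcal F$ is the unitary Fourier transform. The constant only rescales $\lambda$ and $\Sigma_\lambda$, so we set it to one when computing $q$.

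Use the scale from the proof of Theorem~\ref{thm:Ht}(a) with $t=0$, so that $\lambda=\ell^{-2s}$ and $\sigma_k=\ell^{\nu-k}$. By \eqref{eq:entries}, condition \eqref{eq:slope} holds, and $Q$ retains exactly the entries of $Dg$ with $k_i=m$. Fix $u$ and omit it from $\mathfrak p_j$. Then $T_Q\tilde\Sigma_nT_Q^T$ is the Gram matrix, for $\|\cdot\|_{\lambda,*}$, of the functionals
\[
\psi_j(h):=\ell^{m-\nu}\mathfrak p_j(D)h(x_j),\qquad1\le j\le J,
\]
together with an orthonormal basis of the span of $\phi_\partial$. Its determinant is thus the Gram determinant of the restrictions of the $\psi_j$ to $\ker\phi_\partial$. We claim that, for $a\in\R^J$,
\begin{equation}\label{eq:blowup}
\sup_{\substack{h\in\ker\phi_\partial\\ \|h\|_\lambda\le1}}\Big|\sum_ja_j\psi_j(h)\Big|^2\longrightarrow\sum_ja_j^2\,\Gamma_j,
\qquad\Gamma_j:=\frac1{(2\pi)^d}\int_{\R^d}\frac{|\mathfrak p_j(\omega)|^2}{1+|\omega|^{2s}}\,\dd\omega .
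\end{equation}
Note that $\Gamma_j$ is the squared norm of $v\mapsto\mathfrak p_j(D)v(0)$ when $H^s(\R^d)$ carries the norm $\|v\|_\circ^2:=\int(1+|\omega|^{2s})|\mathcal Fv|^2\dd\omega$.

For the lower bound take $v_j\in C_c^\infty(\R^d)$ and $h=\sum_j\ell^\nu v_j((\cdot-x_j)/\ell)$. For small $\ell$ we have $h\in\ker\phi_\partial$ and $\psi_j(h)=\mathfrak p_j(D)v_j(0)$. By scaling, $\limsup\|h\|_\lambda^2\le\sum_j\|v_j\|_\circ^2$, since the cross terms vanish in the limit by the Riemann--Lebesgue lemma. Now optimize over the $v_j$, using the density of $C_c^\infty(\R^d)$.

For the upper bound take any $h=h(\ell)$ with $\|h\|_\lambda\le1$, and identify it with its minimal extension. The functions $\ell^{-\nu}h(x_j+\ell\,\cdot)$ are bounded in $H^s$ on each fixed ball. Along a subsequence they converge weakly on every ball to limits $v_j$, and then $\psi_j(h)\to\mathfrak p_j(D)v_j(0)$. The quantity $\int|\omega|^{2s}|\mathcal Fh|^2$ equals $\int|\nabla^sh|^2$ if $s$ is an integer. Otherwise it is a multiple of the Gagliardo double integral of $\nabla^{\lfloor s\rfloor}h$. In either form it dominates the sum of its restrictions to disjoint balls. Weak lower semicontinuity therefore gives $\sum_j\|v_j\|_\circ^2\le1$, and the Cauchy--Schwarz inequality completes the proof of \eqref{eq:blowup}.

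The determinant thus converges to $\prod_j\Gamma_j$. In polar coordinates $\Gamma_j$ is a fixed multiple of $\|\mathfrak p_j\|^2_{L^2(\mathbb S^{d-1})}$. The result follows from \eqref{eq:gaussp} and Theorem~\ref{thm:reduction}.
\end{proof}

\begin{remark}
Unlike \eqref{eq:jacobian}, this correction does not couple different collocation points. For the inviscid Burgers equation $\partial_tu+u\,\partial_xu=0$ it equals $\frac12\sum_j\log(1+u(x_j)^2)$ up to a constant, where the $x_j$ are points of space-time. For any positive viscosity it is absent, by Theorem~\ref{thm:Lp}.
\end{remark}

\subsection{A Conditional Without a Mode}

Oscillating small-ball ratios are a known obstruction to the existence of modes \cite{LS}. They can arise from a single quadratic observation of a Gaussian measure.

\begin{proposition}\label{prop:nomode}
Let $\mX$ be the space of square-summable sequences and $\mu=\bigotimes_{k\ge1}N(0,t_k)$, with $t_k=4^{-k^2}$. Let
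\[
\phi_1(u)=\sum_{k\text{ even}}t_k^{-1/4}u_k,\qquad\phi_2(u)=\sum_{k\text{ odd}}t_k^{-1/4}u_k,\qquad F(z)=z_2-z_1-z_1^2 .
\]
Then $\mu_0^0$ has no strong mode.
\end{proposition}

\begin{proof}
We have $\Sigma_\lambda=\diag(\sigma_1^2,\sigma_2^2)$, where $\sigma_1^2$ and $\sigma_2^2$ are the sums of $\sqrt{t_k}/(1+\lambda t_k)$ over even and odd $k$. Use the scale $\diag(\sigma_1,\sigma_2)$. At $\lambda=1/t_n$ the $k$th term is $\sqrt{t_n}/(2^{k^2-n^2}+2^{n^2-k^2})$, so the terms with $k\ne n$ are together negligible compared with the $n$th. Hence $\sigma_1/\sigma_2$ tends to zero along odd $n$ and to infinity along even $n$. By continuity it equals one along a third sequence $\lambda\to\infty$. Every large $\lambda$ has the form $\lambda(r)$, so these sequences define schedules with $\beta_n=0$.

The first schedule is governed by $\mJ_0$, whose only minimizer is $0$. By \eqref{eq:gaussp}, the third is governed by $\mJ_0+\frac12\log(1+(1+2\phi_1)^2)$. Along the curve $\mR(\eps,\eps+\eps^2)$ this functional has derivative one at $\eps=0$, so $0$ does not minimize it. A strong mode would have to minimize both functionals.
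\end{proof}

\section{Conclusions}\label{sec:conclusions}

For noisy observations the MAP estimator does not depend on the norm of the balls. For exact observations it does, and we have determined this dependence for collocation. For semilinear equations, the minimum-norm solution computed by Gaussian process solvers is a strong mode of the exact conditional in every $L^p$ norm and in $H^t$ for $t\le m+d/2$. The finite-dimensional Jacobian returns for larger $t$. In the weaker norms, the part of it that survives for more general equations is determined by the principal symbol.

Our results keep the collocation points fixed and assume constraints in graph form. They do not address the accuracy of Laplace approximations centered at the mode. We have not treated the norm of $C^m(\overline\Omega)$, for which \eqref{eq:HLP} fails, nor identified the correction of Theorem~\ref{thm:symbol} for $p\ne2$.

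\appendix

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

Absorb $y$ into $g$, so that $y=0$, and put $S:=F^{-1}(0)$. Write $W_n:=W_{r_n}$ and $\pi_n:=N(0,\beta_n^2E_n^{-2})$, and let $b_n$ be the $\pi_n$-mass of the unit ball. For measurable $\gamma:\R^{N-M}\to\R^M$, let $\kappa_n^\gamma$ be the image of $\dd\zeta'\otimes\pi_n(\dd v)$ under $(\zeta',v)\mapsto(\zeta',\gamma(\zeta')+v)$. Thus $p_n(Q)=\int w_n\,\dd\kappa_n^Q$. We begin with three observations.

First, by Anderson's inequality no ball has more $\pi_n$-mass than the centered ball of the same radius. Covering by balls gives, for every $\eps>0$,
\begin{equation}\label{eq:A1}
\sup_\gamma\int e^{-\eps|\zeta|}\,\dd\kappa_n^\gamma\le C_\eps b_n,\qquad\kappa_n^Q(\{|\zeta|\le\eps\})\ge c_{\eps,Q}\,b_n .
\end{equation}
With \eqref{eq:scale} this shows that $p_n(Q)\asymp b_n$ for each $Q$, so $q>0$. It also shows that an integrand bounded by $Ce^{-c|\zeta|}$ contributes at most $Ce^{-cK/2}b_n$ on $\{|\zeta|>K\}$, uniformly in $\gamma$. We call this the tail bound.

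Second, $\kappa_n^Q$ is even and log-concave. It is either Lebesgue measure on a subspace or has a density that is nonincreasing along rays. Therefore
\begin{equation}\label{eq:A2}
\kappa_n^Q(tB)\le t^N\kappa_n^Q(B)\qquad\text{for }t\ge1\text{ and Borel sets }B .
\end{equation}

Third, for $\delta\in(0,1)$ and $|v|\le c_0\delta$,
\begin{equation}\label{eq:A3}
c_0^\delta\,w_n\big(\zeta/(1-\delta)\big)\le w_n(\zeta+v)\le c_0^{-\delta}\,w_n\big((1-\delta)\zeta\big).
\end{equation}
Indeed, log-concavity gives $w_n(\zeta+v)\ge w_n(\zeta/(1-\delta))^{1-\delta}w_n(v/\delta)^\delta$, and the left inequality follows from \eqref{eq:scale} and $w_n\le1$. The right inequality is the left one with $(\zeta,v)$ replaced by $(1-\delta)(\zeta+v,-v)$.

Put $\bar p_n:=p_n(Q(0))\asymp b_n$. For any base point $z_n\in\R^N$, substitute $z=z_n+D_n\zeta$ in \eqref{eq:window}. Up to a factor independent of $u$ and $z_n$, the mass $\mu^y_{\beta_n}(B_{r_n}(u))$ equals
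\begin{equation}\label{eq:M}
\mM_n(u):=\frac1{\bar p_n}\int W_n\big(u-\mR(z_n+D_n\zeta)\big)\,\rho(z_n+D_n\zeta)\,\kappa_n^{\gamma_n}(\dd\zeta),
\end{equation}
where $\gamma_n(\zeta'):=E_n^{-1}(g(z_n'+A_n\zeta')-z_n'')$. The matrix function in \eqref{eq:slope} is continuous, being a locally uniform limit. So if $z_n\to z_*$, then
\begin{equation}\label{eq:flat}
\gamma_n(\zeta')-\gamma_n(0)\longrightarrow Q_*\zeta'\quad\text{locally uniformly},\qquad Q_*:=Q(z_*').
\end{equation}
Finally, put $\Lambda(z):=\rho(z)q(z')$ for $z\in S$.

\medskip
\emph{Step 1: for $z_*\in S$ we have $\liminf\mM_n(\mR z_*)\ge\Lambda(z_*)$.}
Take $z_n=z_*$, so that $\gamma_n(0)=0$. Fix $K$ and $\delta$. By \eqref{eq:flat} and \eqref{eq:A3}, for large $n$,
\[
\mM_n(\mR z_*)\ge\frac{\rho(z_*)-o(1)}{\bar p_n}\,c_0^\delta\int_{|\zeta|\le K}w_n\big(\zeta/(1-\delta)\big)\,\dd\kappa_n^{Q_*}.
\]
By \eqref{eq:A2}, applied to level sets, and the tail bound, the integral is at least $(1-\delta)^Np_n(Q_*)-Ce^{-cK}b_n$. Let $n\to\infty$, then $K\to\infty$ and $\delta\to0$.

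\medskip
\emph{Step 2: localization of an arbitrary ball.}
Let $u_n\in\mX$ satisfy $\mM_n(u_n)>0$, and put $\theta_n:=\sup_zW_n(u_n-\mR z)\in(0,1]$. Choose the base point $z_n$ so that
\[
f_n(\zeta):=W_n\big(u_n-\mR(z_n+D_n\zeta)\big)
\]
satisfies $f_n(0)\ge(1-1/n)\theta_n$. For $n\ge2$, inequality \eqref{eq:difference} gives
\[
f_n(\zeta)^2\le2f_n(\zeta)f_n(0)\le2w_n(\zeta/2)^2 .
\]
Hence $f_n\le Ce^{-c|\zeta|}$. So $\mM_n$ is uniformly bounded, and the tail bound applies to \eqref{eq:M}.

If $|z_n|\to\infty$, then $\mM_n(u_n)\to0$, because $\rho$ vanishes at infinity. The same is true if $z_n\to z_*\notin S$. To see this, fix $K$ and let $\zeta=(\zeta',\gamma_n(\zeta')+v)$ satisfy $|\zeta|\le K$. Then $E_nv=F(z_n+D_n\zeta)$, so $|E_nv|\ge|F(z_*)|/2$ for large $n$. For fixed $\zeta'$ these $v$ lie in a ball of radius $K$. Their $\pi_n$-mass is zero if $\beta_n=0$. Otherwise, comparison with the density of $\pi_n$ on the unit ball bounds it by
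\[
K^Mb_n\exp\Big(-\frac{|F(z_*)|^2/4-\|E_n\|^2}{2\beta_n^2}\Big)=o(b_n).
\]

\medskip
\emph{Step 3: if $z_n\to z_*\in S$ and $\theta_n\to\theta$, then $\limsup\mM_n(u_n)\le\Lambda(z_*)$, with strict inequality if $\theta<1$.}
Fix $K$ and $\delta$, and define the lower semicontinuous function
\[
f_n^\delta(\zeta):=\sup_{|v|\le c_0\delta}f_n\big(\zeta+(0,\gamma_n(0))+v\big)\le\theta_n .
\]
By \eqref{eq:flat}, for large $n$ we have $\int_{|\zeta|\le K}f_n\,\dd\kappa_n^{\gamma_n}\le\int f_n^\delta\,\dd\kappa_n^{Q_*}$. Let $O_t:=\{f_n^\delta>t\}$. By \eqref{eq:difference} and \eqref{eq:A3},
\[
\tfrac12(O_t-O_t)\subset\big\{\zeta:\ c_0^{-\delta}w_n((1-\delta)\zeta)>t\big\}.
\]
Since $\kappa_n^{Q_*}$ is even and log-concave, $\kappa_n^{Q_*}(O_t)\le\kappa_n^{Q_*}(\frac12(O_t-O_t))$. Integrating over $t\in(0,\theta_n)$ and using \eqref{eq:A2}, we obtain
\[
\int f_n^\delta\,\dd\kappa_n^{Q_*}\le c_0^{-\delta}(1-\delta)^{-N}\int\min(\theta_n,w_n)\,\dd\kappa_n^{Q_*}.
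\]
Letting $n\to\infty$, then $K\to\infty$ and $\delta\to0$, gives
\[
\limsup\mM_n(u_n)\le\rho(z_*)\Big(q(z_*')-\liminf\frac1{\bar p_n}\int(w_n-\theta_n)_+\,\dd\kappa_n^{Q_*}\Big).
\]
If $\theta<1$, then \eqref{eq:A3} at $\zeta=0$ shows that $w_n\ge(1+\theta)/2$ on a fixed ball around the origin. The last term is then positive by \eqref{eq:A1}.

\medskip
\emph{Step 4: conclusion.}
Let $\Lambda^*:=\sup_S\Lambda>0$. By Step~1, $\liminf\sup_u\mM_n(u)\ge\Lambda^*$. Let $(u_n)$ be a maximizing sequence; such sequences always exist. Every subsequence has a further subsequence along which $\theta_n$ converges and $z_n$ converges in $\R^N\cup\{\infty\}$. By Steps~2 and~3, the limit $z_*$ lies in $S$ and maximizes $\Lambda$, while $\theta_n\to1$ and $\mM_n(u_n)\to\Lambda^*$. In particular $W_n(u_n-\mR z_n)\to1$, so $u_n\to\mR z_*$ along this subsequence by Lemma~\ref{lem:window}.

It follows that $\sup_u\mM_n(u)\to\Lambda^*$. Step~1 then shows that $\mR z_*$ is maximizing as a constant sequence whenever $z_*$ maximizes $\Lambda$. By \eqref{eq:pythagoras}, these points $\mR z_*$ are exactly the minimizers of $\mJ$ on $\mS$. \qed

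\section{Proof of Proposition~\ref{prop:hilbert}}\label{app:hilbert}

Let $t_k>0$ be the nonzero eigenvalues of the covariance operator of $\mu^\phi$ on $\mX$. There are infinitely many of them. For small $r$ define $\lambda=\lambda(r)$ by
\[
\sum_k\frac{t_k}{1+\lambda t_k}=r^2 .
\]
This function is continuous and decreasing, and $\lambda(r)\to\infty$ as $r\to0$. Each $a_k:=\lambda t_k/(1+\lambda t_k)\in(0,1)$ tends to one. Hence $\lambda r^2=\sum_ka_k\to\infty$ and $\varsigma^2:=2\sum_ka_k^2\to\infty$.

Let $\zeta$ range over a bounded set and put $z:=\Sigma_\lambda^{1/2}\zeta$. Let $h$ minimize $\|h\|_\lambda$ subject to $\phi(h)=z$, so that $\|h\|_\lambda=|\zeta|$. The element $h_0:=h-\mR z$ lies in $\mH\cap\ker\phi$. Optimality of $h$ gives $\langle h_0,v\rangle_\mH=-\lambda\langle h,v\rangle_\mX$ for all $v\in\mH\cap\ker\phi$. The Cameron--Martin formula for $\mu^\phi$ therefore gives
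\[
\mu^\phi(B_r(\mR z))=e^{-\|h_0\|_\mH^2/2}\int\mathbf 1_{\{\|\xi+h\|_\mX<r\}}\,e^{\lambda\langle h,\xi\rangle_\mX}\,\mu^\phi(\dd\xi).
\]
Let $\tilde\EE$ denote expectation under the probability measure proportional to $e^{-\lambda\|\xi\|_\mX^2/2}\mu^\phi(\dd\xi)$, and put $Y_h:=\lambda(\|\xi+h\|_\mX^2-r^2)$. Completing the square and using \eqref{eq:pythagoras}, we find
\begin{equation}\label{eq:tilt}
W_r(\mR z)=e^{-|\zeta|^2/2+z^T\Theta^{-1}z/2}\ \frac{\tilde\EE\big[e^{Y_h/2}\mathbf 1_{\{Y_h<0\}}\big]}{\tilde\EE\big[e^{Y_0/2}\mathbf 1_{\{Y_0<0\}}\big]} .
\end{equation}

Under the tilted measure, with independent standard Gaussians $Z_k$,
\[
Y_h=\sum_ka_k(Z_k^2-1)+2\sum_k\sqrt{a_k}\,d_kZ_k+\lambda\|h\|_\mX^2,
\qquad\sum_kd_k^2\le\lambda\|h\|_\mX^2\le|\zeta|^2 .
\]
Here the $d_k$ are the coordinates of $\sqrt\lambda\,h$ along the eigenvectors. The last two terms are bounded in $L^2$. By Lyapunov's theorem, $Y_h/\varsigma$ converges in law to $N(0,1)$ along any sequence $r\to0$ and any bounded sequence of $\zeta$.

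The characteristic function of $(\sqrt a\,Z+d)^2$ at $\omega$ has modulus at most $(1+4a^2\omega^2)^{-1/4}$. Since $a_k\le1$, Bernoulli's inequality bounds the modulus of the characteristic function of $Y_h/\varsigma$, for $\varsigma^2\ge8$, by
\[
\prod_k\big(1+4a_k^2\omega^2/\varsigma^2\big)^{-1/4}\le\big(1+4\omega^2/\varsigma^2\big)^{-\varsigma^2/8}\le\big(1+\omega^2/2\big)^{-1}.
\]
By Fourier inversion the densities of $Y_h/\varsigma$ converge uniformly to the standard normal density. Both expectations in \eqref{eq:tilt} are therefore $(2+o(1))/(\varsigma\sqrt{2\pi})$. Since $z\to0$, the locally uniform convergence follows.

This convergence and log-concavity show that $\Sigma_{\lambda(r)}^{1/2}$ is a scale. Hence so is every comparable $D_r$. For such a scale, $\tilde\Sigma_n$ and its inverse are bounded, and $w_n(\zeta)-\exp(-\frac12\zeta^T\tilde\Sigma_n^{-1}\zeta)\to0$ locally uniformly. By \eqref{eq:A1} and the tail bound, replacing $w_n$ by this Gaussian changes $p_n(Q)$ by $o(b_n)=o(p_n(Q))$. The resulting integral is $(2\pi)^{N/2}(\det\tilde\Sigma_n)^{1/2}$ times the density at the origin of $N(0,T_Q\tilde\Sigma_nT_Q^T+\beta_n^2E_n^{-2})$. This is \eqref{eq:gaussp}. \qed

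\end{document}
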